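# IDA with Incoherent Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of all possible causal effects when some of the background knowledge is wrong. We assume that the true CPDAG is given and that there are no hidden variables or selection bias. The knowledge comes from weighted sources, and the wrong sources have total weight at most $k$. For direct causal and non-ancestral claims, we prove that the knowledge need not be repaired. It suffices to run a local IDA test on each source separately and count the vetoes. This rule keeps every effect that is possible with error budget $k$, and keeps only effects that are possible with budget $2k$. It is exact when the sources are coherent. No polynomial-time test of parental sets achieves a constant factor below two unless P = NP. The rule rests on a pooling property that characterizes the classes represented by maximal PDAGs. When each source makes a single claim, we also list parental sets with polynomial delay under the same guarantee, and show that optimal repair is a directed feedback vertex set problem. For ancestral claims, no constant factor is achievable in polynomial time unless P = NP.

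## 1 INTRODUCTION

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The IDA framework therefore reports all causal effects that are possible in the equivalence class, by listing the possible parental sets of the treatment and adjusting for each (Maathuis et al., 2009). Background knowledge shortens this list. Perković et al. (2017) incorporated direct causal claims through maximal partially directed acyclic graphs (maximal PDAGs). Fang & He (2020) made their method fully local and proved that non-ancestral claims can be translated into direct ones. Fang et al. (2022) added ancestral claims. All of these methods need the knowledge to be consistent.

Knowledge collected from several experts, studies or language models is often inconsistent. Fang & He (2020) posed this case as their first open problem, and suggested searching for a maximal PDAG that minimizes the confidence of the violated claims. Conflicts of this kind have been handled by branch and bound (Borboudakis & Tsamardinos, 2012), by answer set programming (Hyttinen et al., 2014; Russo et al., 2026), and by greedy methods (Long et al., 2023; Jahn & Janzing, 2026). A recent preprint measures how far consistent knowledge can be perturbed before a given adjustment set fails (arXiv:2612.29594).

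Repair has two drawbacks. It is computationally hard. Moreover, even an optimal repair may discard the wrong claims and so lose the true effect. What IDA needs is the set of effects that are possible under *some* admissible pattern of errors. If $k$ of $m$ sources may be wrong, the direct approach builds $\binom{m}{k}$ maximal PDAGs. We show that $m$ of them suffice, at the price of at most doubling the error budget.

Assuming that the true CPDAG is given, this paper has the following contributions:

- We prove that a parental set is possible under coherent direct and non-ancestral sources exactly when it is possible under each source alone. Only knowledge representable by a maximal PDAG can always be pooled with direct causal information in this way.
- For such sources, coherent or not, we give a local voting rule whose output lies between the ideal outputs for budgets $k$ and $2k$.
- When each source makes one such claim, we list parental sets with polynomial delay under the same guarantee. We also solve the repair problem of Fang & He in time $4^k k!$ times a polynomial, where $k$ bounds the violated confidence.
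- We show that, unless P = NP, the factor two is optimal for polynomial-time tests, and that ancestral claims admit no constant factor.

Keeping the values rejected by few sources is an old idea in sensor fusion (Marzullo, 1990) and in the merging of confidence sets (Gasparin & Ramdas, 2024). It is clearly safe. The new point is that little is lost by it here, even though causal claims interact along arbitrarily long chains of orientation rules.

## 2 PRELIMINARIES

This section fixes the notation and recalls the results that we use.

### 2.1 CAUSAL GRAPHICAL MODELS

Let $\mathcal G^*$ be the completed partially directed acyclic graph (CPDAG) of the underlying causal DAG, and let $[\mathcal G^*]$ be its Markov equivalence class. We assume throughout that $\mathcal G^*$ is given and that there are no hidden variables or selection bias.

The undirected edges of $\mathcal G^*$ form a chordal graph $\mathcal U$, whose connected components are the *chain components*. The members of $[\mathcal G^*]$ correspond to the orientations of $\mathcal U$ with no directed cycle and no v-structure (Andersson et al., 1997). We call these orientations *valid*. An *arrow* is an edge of $\mathcal U$ together with a direction. A set of arrows is *consistent* if some valid orientation contains it.

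We write $N(v)$ for the neighbors of $v$ in $\mathcal U$ and put $N[v]=N(v)\cup\{v\}$. For a vertex set $W$, the set $N(W)$ consists of its neighbors outside $W$. For $\mathcal G\in[\mathcal G^*]$, let
$$\pi_{\mathcal G}(v)=pa(v,\mathcal G)\cap N(v).$$

### 2.2 INTERPRETING BACKGROUND KNOWLEDGE

A *direct causal claim* $u\to v$ says that $u$ is a parent of $v$. An *ancestral claim* says that $u$ is an ancestor of $v$, and the *non-ancestral claim* $u\nrightarrow v$ is its negation.

The DAGs containing a consistent set of arrows form the class *represented by a maximal PDAG*. This graph displays the directed edges common to the class, and it can be computed in polynomial time (Meek, 1995).

The *critical set* of $u$ with respect to $v$ consists of the second vertices of the chordless partially directed paths from $u$ to $v$ in $\mathcal G^*$. It too can be computed in polynomial time.

**Lemma 1 (Fang & He, 2020, Lemma 2).** *In a DAG of $[\mathcal G^*]$, the claim $u\nrightarrow v$ holds if and only if every member of the critical set of $u$ with respect to $v$ is a parent of $u$.*

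Thus a set of direct and non-ancestral claims either holds in no member of $[\mathcal G^*]$, or defines a class represented by a maximal PDAG.

A *source* $\mathcal B_i$ is a set of claims with a positive integer *confidence* $w_i$. A DAG *violates* a source if at least one of its claims is false in that DAG. Given sources $\mathcal B_1,\dots,\mathcal B_m$, define
$$\ell(\mathcal G)=\sum_{i:\ \mathcal G\text{ violates }\mathcal B_i}w_i,\qquad \ell_{\min}=\min_{\mathcal G\in[\mathcal G^*]}\ell(\mathcal G).$$
The sources are *coherent* if $\ell_{\min}=0$. The *repair problem* is to find a set of sources of least total confidence whose removal makes the rest coherent.

### 2.3 CAUSAL INFERENCE

A *candidate* for a treatment $X$ is a set $S$ that equals $\pi_{\mathcal G}(X)$ for some $\mathcal G\in[\mathcal G^*]$. We then say that $\mathcal G$ *realizes* $S$. The candidates are exactly the complete subsets of $N(X)$, and each determines a possible effect $\theta(S)$ of $X$ on a target $Y$ (Maathuis et al., 2009). This effect is null if $Y\in S\cup pa(X,\mathcal G^*)$, and is otherwise obtained by adjusting for that set.

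For several treatments, a candidate is a tuple of such sets realized by a single DAG. A candidate is *possible under* a class of DAGs, or under a source, if some DAG in the class, or satisfying the source, realizes it.

**Lemma 2 (Fang & He, 2020, Theorem 1, rephrased).** *Let $S$ be a candidate for $X$ and let $R=N(X)\setminus S$. Then $S$ is possible under the class represented by a maximal PDAG $\mathcal H$ if and only if $\mathcal H$ has no edge directed from $X$ to $S$, from $R$ to $X$, or from $R$ to $S$.*

For a candidate $S$ and an integer budget $k\ge0$, put
$$\ell(S)=\min\{\ell(\mathcal G):\mathcal G\text{ realizes }S\},\qquad \mathcal P_k=\{S:\ell(S)\le k\}.$$
Suppose that all we know is that the wrong sources have total confidence at most $k$. Then the true candidate belongs to $\mathcal P_k$, and any member of $\mathcal P_k$ could be the true one. Hence $\mathcal P_k$ is the ideal output.

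## 3 INCORPORATING INCOHERENT KNOWLEDGE

We first determine how coherent sources combine, and then use the answer to handle incoherent ones.

### 3.1 POOLING COHERENT SOURCES

Pooling two sources can orient edges that neither orients alone. Nevertheless, it excludes no additional candidate.

**Theorem 1.** *Let $\mathcal C_1,\dots,\mathcal C_m\subseteq[\mathcal G^*]$ be classes represented by maximal PDAGs, with nonempty intersection. A candidate for one or several treatments is possible under $\bigcap_i\mathcal C_i$ if and only if it is possible under every $\mathcal C_i$.*

The proof is in Appendix A.2. The statement fails for ancestral claims.

**Example 1.** Let $X,A,B$ form an undirected triangle. Let $Y$ have parents $X$, $B$ and $E$, where $E$ has no other edge. One source says that $A$ is an ancestor of $Y$, which means that $A$ precedes $X$ or $B$. Another says $B\to A$. The order $(B,A,X)$ satisfies both. The candidate $\emptyset$ for $X$ is possible under the first source, by the order $(X,A,B)$, and under the second, by $(X,B,A)$. It is not possible under both.

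Such a failure occurs for every constraint that a maximal PDAG cannot represent.

**Theorem 2.** *For a nonempty set $\mathcal C\subseteq[\mathcal G^*]$, the following statements are equivalent.*

1. *$\mathcal C$ is represented by a maximal PDAG.*
2. *Whenever a set $\mathcal B$ of direct causal claims holds in some member of $\mathcal C$, every single-treatment candidate that is possible under $\mathcal C$ and under $\mathcal B$ is realized by a member of $\mathcal C$ satisfying $\mathcal B$.*

The proof is in Appendix A.3.

### 3.2 ESTIMATING CAUSAL EFFECTS

A source *vetoes* a candidate that is not possible under it. Let $\mu(S)$ be the total confidence of the sources that veto $S$, and let $\mathcal V_k=\{S:\mu(S)\le k\}$.

**Theorem 3.** *Suppose that all claims are direct or non-ancestral. Every candidate $S$, for one or several treatments, satisfies*
$$\mu(S)\ \le\ \ell(S)\ \le\ \mu(S)+\ell_{\min}.$$
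*In particular, if the wrong sources have total confidence at most $k$, then*
$$\mathcal P_k\ \subseteq\ \mathcal V_k\ \subseteq\ \mathcal P_{k+\ell_{\min}}\ \subseteq\ \mathcal P_{2k}.$$
*If the sources are coherent, then $\mathcal V_k=\mathcal P_k$ for every $k$.*

The proof is in Appendix A.4. The same inclusions hold for the corresponding sets of effects. The errors may be dependent or adversarial.

Algorithm 1 gives the procedure for one treatment. Its first line is run once and serves all treatments. The remaining lines read only the edges within $N[X]$, apart from the adjustment itself. The algorithm never combines two sources and never computes $\ell_{\min}$. For coherent sources and $k=0$, it returns the same effects as the algorithms of Fang & He (2020).

**Algorithm 1** VIDA: estimating possible causal effects by voting

**Require:** A CPDAG $\mathcal G^*$, sources $(\mathcal B_i,w_i)$ of direct and non-ancestral claims, a budget $k$, a treatment $X$, a target $Y$.
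**Ensure:** The multi-set $\Theta=\{\theta(S):S\in\mathcal V_k\}$.

1. For each $i$, construct the maximal PDAG $\mathcal H_i$ of $\mathcal B_i$ alone, or record that $\mathcal B_i$ is inconsistent.
2. Set $\Theta=\emptyset$.
3. **For** each complete $S\subseteq N(X)$:
   - let $\mu(S)$ be the sum of $w_i$ over the sources that are inconsistent or for which $S$ fails the test of Lemma 2 in $\mathcal H_i$;
   - if $\mu(S)\le k$, estimate $\theta(S)$ and add it to $\Theta$.
4. **Return** $\Theta$.

For several treatments, the test of Lemma 2 is replaced by Meek's polynomial-time consistency check.

**Example 2.** Let $\mathcal G^*$ be the path $A-B-X-C-Y$. Three sources of confidence one claim $A\to B$, $X\nrightarrow A$ and $C\nrightarrow Y$. The first two force $B\to X$ and the third forces $C\to X$, so they are incoherent. We have $\mu(\{B\})=1$, $\mu(\{C\})=2$ and $\mu(\emptyset)=3$. If at most one source is wrong, the effect of $X$ on $Y$ is identified by adjusting for $B$.

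## 4 SOURCES THAT MAKE A SINGLE CLAIM

In this section each source makes one direct or non-ancestral claim, so that every claim has its own confidence. This is the setting proposed by Fang & He (2020).

By Lemma 1, a claim is always true on $[\mathcal G^*]$, always false, or of the form
$$(C,v):\qquad C\subseteq\pi_{\mathcal G}(v),$$
where $C$ is a nonempty subset of $N(v)$. We discard the claims of the first kind and write $w_0$ for the total confidence of those of the second kind.

### 4.1 LISTING PARENTAL SETS

Algorithm 1 inspects every candidate, even when few survive. For single claims this can be avoided.

A linear order of the vertices *breaks* $(C,v)$ if some member of $C$ comes after $v$. Let $\varphi$ be the least total confidence broken by a linear order. A topological order of an optimal DAG shows that $\varphi\le\ell_{\min}$.

**Theorem 4.** *Suppose that each source makes one direct or non-ancestral claim. For a single treatment there is a score $\lambda$, computable in polynomial time, such that every candidate satisfies*
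$$\lambda(S)\le\ell(S)\le\lambda(S)+\varphi.$$
*For every $k$, the candidates with $\lambda(S)\le k$ can be listed without repetition and with polynomial delay.*

The score and the proof are given in Appendix A.5. When $\ell_{\min}\le k$, the list lies between $\mathcal P_k$ and $\mathcal P_{2k}$. It equals $\mathcal P_k$ when $\varphi=0$. This covers direct claims read from one expert's acyclic diagram, however much that diagram conflicts with the CPDAG.

### 4.2 FINDING AN OPTIMAL REPAIR

A *feedback vertex set* of a digraph is a set of vertices meeting every directed cycle.

**Theorem 5.** *Suppose that each source makes one direct or non-ancestral claim. One can construct in polynomial time a digraph on the claims such that a set of claims is coherent if and only if it induces an acyclic subgraph. Consequently:*

1. *In time $4^k k!$ times a polynomial, one can find an optimal repair or report that $\ell_{\min}>k$.*
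2. *For a single treatment, $\mathcal P_k$ can be listed exactly with delay $4^k k!$ times a polynomial.*
3. *A repair within a factor $O(\log m\log\log m)$ of the optimum can be found in polynomial time.*

The proof is in Appendix A.6. The maximal PDAG of the claims kept by an optimal repair is the graph that Fang & He asked for. Feedback problems cannot be avoided, because repairing direct claims on a complete CPDAG is exactly the minimum feedback arc set problem.

## 5 LIMITS OF EFFICIENT METHODS

We now show that the factor two and the restriction on the type of claims are both necessary.

**Definition 1 (Screen).** Let $g(k)\ge k$. A *$g$-screen* takes a CPDAG, sources, a candidate $S$ for one treatment, and a budget $k$ that is promised to be at least $\ell_{\min}$. It must accept if $\ell(S)\le k$ and reject if $\ell(S)>g(k)$. It has *factor $\alpha$* if $g(k)=\alpha k$.

By Theorem 3, voting is a polynomial-time screen of factor two for direct and non-ancestral claims. An algorithm is *fixed-parameter* if its running time is a computable function of $k$ times a polynomial.

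### 5.1 THE FACTOR TWO

**Theorem 6.** *Fix $1\le\alpha<2$. Consider complete undirected CPDAGs, direct claims and unit confidences.*

1. *There is no polynomial-time screen of factor $\alpha$ unless P = NP, and no fixed-parameter one unless FPT = W[1].*
2. *If each source makes a single claim, a polynomial-time screen of factor $\alpha$ yields a polynomial-time estimate of the minimum feedback arc set size within the constant factor $2/(2-\alpha)$.*

The proof is in Appendix A.7. The estimate in statement 2 is NP-hard under the Unique Games Conjecture (Guruswami et al., 2011). A recent preprint states NP-hardness of constant-factor approximation without that conjecture, for the equivalent vertex version (OpenAI, 2026). We do not rely on it.

### 5.2 ANCESTRAL INFORMATION

The consistency of ancestral claims can be checked in polynomial time (Fang et al., 2022). This does not survive the possibility of errors.

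**Theorem 7.** *Suppose that each source makes one ancestral claim. Even for coherent sources, there is no polynomial-time screen of any constant factor unless P = NP. There is also no fixed-parameter $g$-screen for any computable $g$ unless FPT = W[1].*

The hardness requires large cliques.

**Proposition 1.** *Suppose that each source makes one claim, of any of the three types. For a single treatment, $\ell(S)$ can be computed in time $2^\omega$ times a polynomial, where $\omega$ is the largest clique size of $\mathcal U$.*

Both proofs are in Appendix A.8.

## 6 CONCLUDING REMARKS

For direct and non-ancestral knowledge, bounding a causal effect is easier than deciding which sources are wrong. Separate local tests recover the ideal set of effects up to a doubling of the error budget. The translation of non-ancestral claims by Fang & He is essential here: by Theorem 2, representability by a maximal PDAG is exactly the property behind the pooling argument.

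Our results are theoretical and take the CPDAG as correct. The statistical error of a learned CPDAG remains to be incorporated. Hidden variables are likely to need different ideas, since complete orientation with background knowledge is reported to be NP-hard in that setting (arXiv:2612.24476).

# Supplementary Material

## A PROOFS

### A.1 TECHNICAL LEMMAS

We use two standard facts about chordal graphs.

- **(F1)** If $W$ is a component of $\mathcal U-N[a]$, then $N(W)$ is complete. Indeed, two nonadjacent members of $N(W)\subseteq N(a)$ would lie on a chordless cycle through $a$ and $W$.
- **(F2)** A chordal graph has a simplicial vertex outside any complete proper subset of its vertices (Dirac, 1961). A vertex is *simplicial* if its neighborhood is complete.

An arrow $a\to b$ *reaches* $v$ if $v$ lies in a component of $\mathcal U-N[a]$ that contains a neighbor of $b$. Equivalently, there is a chordless path $a,b,\dots,v$ with at least two edges. Two arrows *face* each other if each reaches the tail of the other.

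The next lemma is proved by sink elimination, as in Dor & Tarsi (1992).

**Lemma 3.** *A set of arrows is inconsistent if and only if it contains two arrows that face each other, or a directed cycle of length at least two whose vertices are pairwise adjacent.*

*Proof.* In a valid orientation containing $a\to b$, every chordless path starting with $a,b$ is directed away from $a$. Two facing arrows therefore create a directed cycle. Hence both configurations are inconsistent.

Suppose that neither occurs. It suffices to find a simplicial vertex that is not the tail of an arrow. We can then direct all its edges into it, delete it and use induction, since deleting a vertex creates neither configuration. Assume, for a contradiction, that every simplicial vertex is a tail.

Let $v$ be simplicial and let $v\to y$ be an arrow. If this arrow reaches nothing, then $N[y]\subseteq N[v]$. Since $N[v]$ is complete, $N[y]=N[v]$, and $y$ is simplicial too. We may continue from $y$. As there is no directed cycle inside $N[v]$, this process stops. We obtain:

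$(*)$ For every simplicial $v$, some $v'$ with $N[v']=N[v]$ is the tail of an arrow that reaches a vertex.

In particular, there are an arrow $a\to b$ and a component $W$ of $\mathcal U-N[a]$ containing a neighbor of $b$. Choose them with $|W|$ smallest.

By (F1) and (F2), some $v\in W$ is simplicial in the subgraph induced by $W\cup N(W)$, and hence in $\mathcal U$. Any vertex with the same closed neighborhood as $v$ also lies in $W$. By $(*)$, we may thus assume that there are an arrow $v\to y$ and a component $W'$ of $\mathcal U-N[v]$ containing a neighbor of $y$.

The arrow $a\to b$ reaches $v$, so $v\to y$ does not reach $a$. Note that $a\notin N[v]$ and that $a$ is adjacent to all of $N(W)$. It follows that $y\notin N(W)$ and $W'\cap N(W)=\emptyset$. Hence $y\in W$, and the neighbor of $y$ in $W'$ lies in $W$. Since $W'$ is connected and avoids $N(W)$, we get $W'\subseteq W\setminus\{v\}$. This contradicts the choice of $W$. □

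The next lemma is a form of the clique-picking decomposition of Wienöbst et al. (2023). We include a proof of the version that we need.

A *block* is a chain component, or a component of $\mathcal U-Q$ for some maximal clique $Q$. A *cell* is a pair $(W,Q)$ of a block and a maximal clique with
$$N(W)\subsetneq Q\subseteq W\cup N(W).$$
Its *core* is $K=Q\cap W$. Its *sub-blocks* are the components of the subgraph induced by $W\setminus Q$. These are components of $\mathcal U-Q$, and so are blocks. A chordal graph has at most as many maximal cliques as vertices, so there are polynomially many cells.

A *plan* chooses a cell for each chain component and, recursively, for each sub-block of a chosen cell. The cores of a plan partition the vertices.

**Lemma 4.** *The valid orientations are exactly those obtained from a plan and a linear order on each of its cores by setting, for $v$ in the core $K$ of a chosen cell $(W,Q)$,*
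$$\pi(v)=N(W)\cup\{u\in K:u\text{ precedes }v\}.$$

*Proof.* Given a plan and orders, list each core in its order, ahead of the vertices of its sub-blocks. Direct all edges along this list. By induction on the recursion, $N(W)$ is listed before $W$. The stated formula follows. Each $\pi(v)$ lies in a clique, so the orientation is valid.

Conversely, take a valid orientation and a block $W$ such that all edges between $N(W)$ and $W$ point into $W$. Chain components have this property. Within $W$ there is exactly one vertex $s$ with no parent in $W$, because a chordless path between two such vertices would contain a v-structure. Thus $s$ is an ancestor of all of $W$.

If $a\in N(W)$ is a parent of $r\in W$ and $r'\to r$ within $W$, then $a$ is adjacent to $r'$, and so $a\to r'$. Following a directed path back to $s$ shows that $N(W)\cup\{s\}$ is complete.

Start with $K=\{s\}$. We keep $N(W)\cup K$ complete, and keep all parents of members of $K$ inside $N(W)\cup K$. While this clique is not maximal, take a vertex $v$ outside it that is adjacent to all of it and is earliest in a topological order. Then $v\in W$, and all of $N(W)\cup K$ are parents of $v$. Any further parent of $v$ would be adjacent to all of them and earlier than $v$. So there is none, and we add $v$ to $K$.

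At the end, $(W,N(W)\cup K)$ is a cell and the formula holds on its core. Every edge between a sub-block and its neighborhood points into the sub-block, so we can recurse. □

### A.2 PROOF OF THEOREM 1

*Proof.* Necessity is clear. For sufficiency, let $A_i$ be a set of arrows defining $\mathcal C_i$. The candidate prescribes a direction for every edge of $\mathcal U$ at a treatment. Let $A_0$ be the set of these arrows.

By assumption, $A_1\cup\dots\cup A_m$ is consistent, and so is each $A_0\cup A_i$. Hence any two arrows of $A=A_0\cup A_1\cup\dots\cup A_m$ are consistent with each other. In particular, no two of them face each other or are opposite.

If $A$ is inconsistent, Lemma 3 gives a directed cycle in $A$ on pairwise adjacent vertices. It must use an arrow of $A_0$, so it passes through a treatment $X$. Write it as
$$X\to v_1\to\dots\to v_r\to X,\qquad r\ge2.$$
The set $A_0$ makes every $v_j$ a parent or a child of $X$. Since $A$ has no opposite arrows, $v_1$ is a child and $v_r$ is a parent. So for some $j$, the vertex $v_j$ is a child and $v_{j+1}$ is a parent.

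The directed triangle $X\to v_j\to v_{j+1}\to X$ has at most one arrow outside $A_0$. It therefore lies in some $A_0\cup A_i$, which is a contradiction. □

### A.3 PROOF OF THEOREM 2

An edge $u\to v$ of a DAG is *covered* if $pa(v)=pa(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG. Moreover, a DAG can be turned into any equivalent DAG by successive reversals of covered edges, in which each edge on which the two differ is reversed once and no other edge is reversed (Chickering, 1995).

*Proof.* Statement 1 implies statement 2 by Theorem 1. Assume statement 2.

Let $\mathcal G\in\mathcal C$ have a covered edge $u\to v$, and suppose that some member of $\mathcal C$ contains $v\to u$. Let $\mathcal G'$ be $\mathcal G$ with this edge reversed. We first show that $\mathcal G'\in\mathcal C$.

List the vertices other than $u$ and $v$ as $X_1,\dots,X_t$. Let $\mathcal D_j$ be the set of direct claims consisting of $v\to u$ and all edges of $\mathcal G'$ at $X_1,\dots,X_j$. Some member of $\mathcal C$ satisfies $\mathcal D_0$. Suppose that some member satisfies $\mathcal D_{j-1}$. The candidate
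$$\pi_{\mathcal G}(X_j)=\pi_{\mathcal G'}(X_j)$$
is possible under $\mathcal C$, as $\mathcal G$ shows, and under $\mathcal D_{j-1}$, as $\mathcal G'$ shows. By statement 2, some member of $\mathcal C$ satisfies $\mathcal D_j$. The only equivalent DAG satisfying $\mathcal D_t$ is $\mathcal G'$, so $\mathcal G'\in\mathcal C$.

Now let $A$ be the set of arrows common to all members of $\mathcal C$, and let $\mathcal G''\in[\mathcal G^*]$ contain $A$. Transform any $\mathcal G\in\mathcal C$ into $\mathcal G''$ by Chickering's sequence. No arrow that gets reversed belongs to $A$, so its opposite occurs in some member of $\mathcal C$. By the previous paragraph, every DAG in the sequence belongs to $\mathcal C$. Hence $\mathcal C$ consists of all equivalent DAGs containing $A$. □

### A.4 PROOF OF THEOREM 3

*Proof.* A DAG realizing $S$ violates every source that vetoes $S$. Thus $\mu(S)\le\ell(S)$.

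Choose $\mathcal G^\circ$ with $\ell(\mathcal G^\circ)=\ell_{\min}$. Let $I$ be the set of sources that hold in $\mathcal G^\circ$ and do not veto $S$. By Lemma 1, each of them defines a class represented by a maximal PDAG. These classes all contain $\mathcal G^\circ$, and $S$ is possible under each. Theorem 1 gives a DAG that realizes $S$ and satisfies all of $I$. If $I$ is empty, any DAG realizing $S$ will do. The sources outside $I$ have total confidence at most $\mu(S)+\ell_{\min}$, which proves the upper bound.

If the true DAG has loss at most $k$, then $\ell_{\min}\le k$, and the inclusions follow. For coherent sources, $\mu(S)=\ell(S)$. □

### A.5 PROOF OF THEOREM 4

*Proof.* Let $\ell_v(T)$ be the total confidence of the claims $(C,v)$ with $C\not\subseteq T$. This function is nonincreasing in $T$, and
$$\ell(\mathcal G)=w_0+\sum_v\ell_v(\pi_{\mathcal G}(v)).\tag{1}$$

**The score.** A cell $(W,Q)$ with core $K$ *admits* $S$ if $X\in K$ and $N(W)\subseteq S\subseteq Q\setminus\{X\}$. Consider a plan containing such a cell. Put $T_v=S$ for $v\in(S\cap K)\cup\{X\}$. For every other vertex $v$, let $T_v$ be the maximal clique of the chosen cell whose core contains $v$. Define $\lambda(S)$ as the minimum of
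$$w_0+\sum_v\ell_v(T_v)\tag{2}$$
over all these plans.

**Lower bound.** By Lemma 4, any DAG realizing $S$ comes from such a plan, and it has $\pi(v)\subseteq T_v$ for every $v$. Comparing (1) with (2) gives $\lambda(S)\le\ell(S)$.

**Upper bound.** Take a plan attaining $\lambda(S)$ and a linear order $\sigma$ attaining $\varphi$. Order the core $K$ containing $X$ by placing $S\cap K$ first, then $X$, then the rest, using $\sigma$ within each part. Order all other cores by $\sigma$. By Lemma 4, this gives a DAG realizing $S$.

In this DAG, every member of $T_v$ that precedes $v$ in $\sigma$ is a parent of $v$. Hence a violated claim $(C,v)$ either has $C\not\subseteq T_v$ or is broken by $\sigma$. This gives $\ell(S)\le\lambda(S)+\varphi$.

**Computation.** For a cell $c=(W,Q)$ with core $K$, put $r(c)=\sum_{v\in K}\ell_v(Q)$, and let $\operatorname{sub}(c)$ be its set of sub-blocks. An empty minimum is $\infty$. In order of increasing block size, compute
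$$I(W)=\min_{c=(W,Q)}\Big\{r(c)+\sum_{W'\in\operatorname{sub}(c)}I(W')\Big\}.\tag{3}$$
For a chain component $W$, let $O(W)$ be $w_0$ plus the sum of $I$ over the other chain components. For the remaining blocks, in order of decreasing size, compute
$$O(W')=\min_{c=(W,Q):\ W'\in\operatorname{sub}(c)}\Big\{O(W)+r(c)+\sum_{W''\in\operatorname{sub}(c)\setminus\{W'\}}I(W'')\Big\}.$$
Choices in different sub-blocks are independent. Therefore
$$b(c)=O(W)+r(c)+\sum_{W'\in\operatorname{sub}(c)}I(W')$$
is the least value of $w_0+\sum_{c'}r(c')$ over the plans containing $c$, where $c'$ ranges over the chosen cells. It follows that
$$\lambda(S)=\min_{c\text{ admits }S}\{b(c)+d_c(S)\},\tag{4}$$
where $d_c(S)$ is the total confidence of the claims $(C,v)$ with
$$v\in(S\cap K)\cup\{X\},\qquad C\subseteq Q,\qquad C\not\subseteq S.$$
The numbers $b(c)$ do not depend on the treatment. Once they are stored, (4) uses only claims within $N[X]$.

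**Listing.** Let $S_1,S_0\subseteq N(X)$ be disjoint. We show how to minimize $\lambda(S)$ subject to $S_1\subseteq S$ and $S\cap S_0=\emptyset$.

Consider each cell $c=(W,Q)$ with $X\in K$, $S_1\subseteq Q$ and $N(W)\cap S_0=\emptyset$. Build a network on $Q\setminus\{X\}$, two terminals $s$ and $t$, and one node for each claim $(C,v)$ with $v\in K$ and $C\subseteq Q$. It has the following arcs:

- An arc from $v$ to the node of $(C,v)$, with capacity equal to the confidence of the claim. If $v=X$, the arc starts at $s$.
- Arcs of infinite capacity from that node to the members of $C$, with $t$ in place of $X$.
- Arcs of infinite capacity from $s$ to $N(W)\cup S_1$, and from $S_0\cap Q$ to $t$.

Let $S$ be the part of $Q\setminus\{X\}$ on the side of $s$. Finite cuts give exactly the sets admitted by $c$ that meet the constraints. The cheapest cut with a given $S$ has capacity $d_c(S)$. Thus one minimum cut per cell solves the constrained problem.

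Finally, decide the vertices of $N(X)$ one at a time by depth-first search, entering a branch only if its constrained minimum is at most $k$. Every branch entered leads to an output, and different leaves give different sets. The delay is therefore polynomial. □

### A.6 PROOF OF THEOREM 5

*Proof.* Put a loop at every claim that is inconsistent alone. Put arcs in both directions between any two claims that are inconsistent together. Add an arc from $(C,v)$ to $(C',v')$ whenever $v\in C'$.

A coherent set contains no loop and no inconsistent pair. A cycle of arcs of the last kind would give a closed directed walk in a DAG satisfying the set. So a coherent set induces an acyclic subgraph.

Conversely, take a set inducing an acyclic subgraph. Consider the arrows $u\to v$ with $u\in C$, over its claims $(C,v)$. Two facing arrows would come from an inconsistent claim or pair. A directed cycle of arrows would give a closed walk of arcs of the last kind. Neither exists, so the set is coherent by Lemma 3.

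Repairs are therefore exactly the feedback vertex sets of this digraph. A feedback vertex set of size at most $k$, if one exists, can be found in time $4^k k!$ times a polynomial (Chen et al., 2008). To handle confidences, replace a claim of confidence $w$ by $\min\{w,k+1\}$ copies. An inclusion-minimal repair removes all copies of a claim or none. Trying the budgets $0,\dots,k$ proves statement 1.

For statement 2, use the depth-first search of Appendix A.5. Impose each decision as a direct claim of confidence $k+1$, and test each branch by statement 1.

Statement 3 follows from the $O(\log m\log\log m)$-approximation for weighted feedback vertex set on $m$ vertices (Even et al., 1998). □

### A.7 PROOF OF THEOREM 6

A *hitting set instance* is a family $\mathcal F$ of nonempty subsets of a set $E$. Let $\tau$ be the least size of a subset of $E$ meeting them all. We use two known results, in which $h\ge1$ is part of the input.

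- **(H1)** For every constant $c\ge1$, it is NP-hard to distinguish $\tau\le h$ from $\tau>ch$ (Bellare et al., 1993).
- **(H2)** For every computable $g$ with $g(h)\ge h$, no algorithm that is fixed-parameter in $h$ distinguishes $\tau\le h$ from $\tau>g(h)$, unless FPT = W[1] (Karthik et al., 2019).

On a complete undirected CPDAG, the equivalent DAGs are the linear orders of the vertices.

*Proof of statement 1.* Choose an integer $c$ with $2-1/c>\alpha$. Given a hitting set instance and $h\le|E|$, put $k=ch$.

For each $F\in\mathcal F$, take a directed cycle of length $|F|+2$ on new vertices. Label one of its arcs by each element of $F$, and label the other two by a special symbol. Add two more vertices $X$ and $Z$, and let $\mathcal G^*$ be complete on all the vertices. Create the following sources of confidence one:

- For each $e\in E$, one source claiming all arcs labelled $e$.
- $k$ identical sources, each claiming all specially labelled arcs.
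- $k-h$ identical sources claiming $X\to Z$.

Every linear order reverses an arc of each cycle. So it violates all $k$ special sources, or the sources of a hitting set. Conversely, removing either group leaves acyclic claims. The relative order of $X$ and $Z$ can be chosen independently, and both can be placed first. Hence
$$\ell_{\min}=\min\{\tau,k\}\le k,\qquad \ell(\{Z\})=\min\{\tau,k\}+k-h.$$
If $\tau\le h$, then $\ell(\{Z\})\le k$. If $\tau>ch$, then $\ell(\{Z\})=(2-1/c)k>\alpha k$. A screen of factor $\alpha$ distinguishes the two cases, so (H1) and (H2) apply. □

*Proof of statement 2.* Put $\varepsilon=(2-\alpha)/2$. Take a loopless digraph whose minimum feedback arc set has size $\tau$. We maintain an integer $k\ge\tau$, starting with the number of arcs. If $k=0$, then $\tau=0$ and we stop.

Otherwise, make each arc a source. Add new vertices $X$ and $Z$, and add $k-\lfloor\varepsilon k\rfloor$ sources claiming $X\to Z$. On the complete CPDAG,
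$$\ell_{\min}=\tau\le k,\qquad \ell(\{Z\})=\tau+k-\lfloor\varepsilon k\rfloor.$$
Run the screen on $\{Z\}$ with budget $k$.

If it rejects, then $\tau>\lfloor\varepsilon k\rfloor$, so $\varepsilon k<\tau\le k$. We output $k$, which estimates $\tau$ within the factor $1/\varepsilon$.

If it accepts, then $\tau\le(\alpha-1+\varepsilon)k=(1-\varepsilon)k$. We replace $k$ by $\lfloor(1-\varepsilon)k\rfloor$ and repeat. Since $k$ decreases, the procedure takes polynomial time. □

### A.8 PROOFS OF THEOREM 7 AND PROPOSITION 1

*Proof of Theorem 7.* Take a hitting set instance $(E,\mathcal F)$. Let $K=E\cup\{o,Z,X\}$ be an undirected clique, and add two vertices $a$ and $b$. For each $C\in\mathcal F\cup\{\{o,Z\}\}$, add a vertex $Y_C$ with parents $C\cup\{a,b\}$. There are no other edges.

Every edge into a vertex $Y_C$ lies in a v-structure, and all linear orders of $K$ give equivalent DAGs. So this graph is a CPDAG whose DAGs correspond to the orders of $K$. A vertex of $K\setminus C$ is an ancestor of $Y_C$ exactly when it precedes some member of $C$.

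Create the following single-claim sources:

- For each $F\in\mathcal F$, the claim that $o$ is an ancestor of $Y_F$, with confidence $|E|+1$.
- For each $e\in E$, the claim that $e$ is an ancestor of $Y_{\{o,Z\}}$, with confidence one.

An order that begins with $o$ and ends with $Z$ satisfies all of them, so the sources are coherent.

An order realizes the candidate $\{Z\}$ for $X$ exactly when it begins with $Z,X$. In such an order, the claim of $e$ is false exactly when $e$ comes after $o$. The claims of the first kind all hold exactly when the elements after $o$ form a hitting set. Violating one of those claims costs more than $|E|\ge\tau$. Hence $\ell(\{Z\})=\tau$.

A $g$-screen with budget $h$ thus distinguishes $\tau\le h$ from $\tau>g(h)$. Both statements follow from (H1) and (H2). □

*Proof of Proposition 1.* By Lemma 1, an ancestral claim is always true, always false, or of the form $C\not\subseteq\pi(v)$. So (1) still holds, with $\ell_v(T)$ now denoting the total confidence of the claims at $v$ that fail when $\pi(v)=T$. Set $\ell_X(T)=\infty$ for $T\ne S$.

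For a cell $c=(W,Q)$ with core $K$, put $f(\emptyset)=0$ and
$$f(J)=\min_{v\in J}\Big\{f(J\setminus\{v\})+\ell_v\big(N(W)\cup(J\setminus\{v\})\big)\Big\},\qquad\emptyset\ne J\subseteq K.$$
Then $f(K)$ is the least cost of ordering the core, and it is found in time $2^\omega$ times a polynomial. Use $f(K)$ in place of $r(c)$ in (3). By Lemma 4, $\ell(S)$ is $w_0$ plus the sum of $I(W)$ over the chain components. □
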